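\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf a}\newcommand{\vd}{\mathbf d}\newcommand{\vr}{\mathbf r}
\newcommand{\vt}{\mathbf t}\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}
\newcommand{\mD}{\mathbf D}\newcommand{\mI}{\mathbf I}\newcommand{\mM}{\mathbf M}
\newcommand{\mV}{\mathbf V}\newcommand{\mW}{\mathbf W}\newcommand{\mX}{\mathbf X}
\newcommand{\mY}{\mathbf Y}
\allowdisplaybreaks

\title{Performance Limits of Dictionary Detection and Size Estimation\\ for Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

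\begin{document}
\maketitle

\begin{abstract}
Lower bounds for dictionary learning presuppose that the signals share one dictionary of known size. We determine how many observations are needed to find out whether they do. The signals lie in $\mathbb R^m$ and combine $s$ out of $p$ atoms, with Gaussian coefficients, at signal to noise ratio $\rho$. Up to logarithmic factors, the minimax sample complexity of distinguishing such data from rotationally invariant data is
\[
\frac{mp}{s\rho^2}\,\min\Big\{\frac{m}{s\rho^2},\Big(\frac ps\Big)^{1/\rho}\Big\}
\]
for $\rho$ below a transition window at $\sqrt m$, and $\sqrt p/s$ above it. The result holds for $s$ up to a small power of $m$ and needs no incoherence assumption. At low SNR the matching upper bound requires $p$ to be somewhat smaller than $m^2$. For incoherent dictionaries the same formula is the sample complexity of estimating the number of atoms. The lower bound treats the full Gaussian mixture, without revealing the supports.
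\end{abstract}

\section{Introduction}

Suppose that $N$ signals $\vy_k\in\mathbb R^m$ are to be described as independent realizations of the sparse coding model
\begin{equation}\label{model}
\vy=\mD\vx+\vw .
\end{equation}
Here $\mD\in\mathbb R^{m\times p}$ is an unknown dictionary, $\vx$ is a random vector with $s$ nonzero entries of variance $\sigma_a^2$, and $\vw\sim\mathcal N(\mathbf 0,\sigma^2\mI)$. We write $\rho=\sigma_a^2/\sigma^2$ for the signal to noise ratio (SNR). Two questions precede any attempt to learn $\mD$. Do the signals have a common dictionary at all? If so, how many atoms does it have?

\emph{State of the Art:}
Jung, Eldar and G\"ortz \cite{JEG14} initiated the minimax analysis of \eqref{model}. They handle the Gaussian mixture by conditioning on the supports. For dictionaries in a ball of radius $r$, their later bound \cite{JEG16} on the mean squared error (MSE) has order $\min\{r^2,mp^2/(Ns\rho)\}$, with a refinement proportional to $\rho^{-2}$ at low SNR. Learning guarantees can be found, e.g., in \cite{AGM14,GJB15}, and limits for nearly coinciding atoms in \cite{Peng26}. For square mixing matrices and independent sources whose kurtosis is bounded away from zero, the sample complexity of estimation is determined in \cite{AY23}. These works concern the estimation of atoms or supports. Procedures for choosing the dictionary size have been proposed \cite{RS12,PS23}, but we know of no fundamental limits for this task or for detection.

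The closest results concern other mixtures. Detection thresholds for a fixed number of Gaussian clusters with independent random centers are bounded in \cite{Banks18}. The threshold for clustering with many clusters \cite{EGV24} has the scaling $mp/\rho^2$ that we find for $s=1$ and large $\rho$. The exponent $1+1/\rho$ is known from the detection of scalar sparse heteroscedastic mixtures \cite{CJJ11}.

\emph{Contribution:}
We identify the sample complexity of detection and of size estimation, as a function of $m$, $p$, $s$ and $\rho$, up to logarithmic factors. The main part is the converse. Below the threshold, the entire data matrix is close in total variation to one in which every signal has its own freshly drawn atoms. No test can then detect the dictionary, whatever its computational complexity. At every fixed SNR this threshold exceeds, by a power of $m$, the sample size that \cite{JEG14,JEG16} show to be necessary for learning with constant accuracy per atom. At polynomially large SNR, atoms can be counted with far fewer observations than are needed to learn them.

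\emph{Outline of the Paper:}
Section \ref{sec:problem} formulates the problem and Section \ref{sec:main} states the results. The lower bounds are proved in Section \ref{sec:proof}. Section \ref{sec:schemes} gives schemes that attain them.

\emph{Notation:}
We abbreviate
\[
L=\log m,\qquad \theta=s/p,\qquad \tau=L/\sqrt m .
\]
The columns of $\mD$ are $\vd_j$, and $\mD_J$ collects those indexed by $J$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Limits refer to $m\to\infty$, and inequalities are asserted for large $m$. We write $a\lesssim b$ if $a/b$ is at most an absolute power of $L$. This power does not depend on the constant $C_0$ introduced below. The constants $c,C>0$ may change from line to line and may depend on the exponent $A$ in \eqref{range}. A quantity is \emph{negligible} if it is $O(m^{-k})$ for every fixed $k$.

\section{Problem Formulation}\label{sec:problem}

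\subsection{The Dictionary Detection Problem}

We use the model of \cite{JEG14}. The dictionary belongs to the set $\mathcal D_p$ of $m\times p$ matrices with unit-norm columns. The support $S$ of $\vx$ is uniform among the $s$-subsets of $\{1,\dots,p\}$, and the nonzero entries are i.i.d.\ $\mathcal N(0,\sigma_a^2)$. The parameters $s$, $\sigma_a$ and $\sigma$ are known, and we normalize $\sigma=1$. Let $P_{\mD}$ be the law of $\vy$, put $\vv=\mD\vx$, and stack the $N$ realizations as $\mY=\mV+\mW$ with $\mV=\mD\mX$. We call $\mD$ \emph{incoherent} if $|\ip{\vd_i}{\vd_j}|\le\tau$ for all $i\ne j$.

Under the null hypothesis there are no preferred directions: the signals are i.i.d.\ with an arbitrary rotationally invariant density. Let $\mathcal Q$ be the set of these laws. It contains the law $Q_\infty$ obtained from \eqref{model} by drawing $s$ new independent uniform atoms for every signal. Note that $Q_\infty$ does not depend on $p$. The minimax detection risk is
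\begin{equation}
\varepsilon=\inf_{\psi}\Big[\sup_{Q\in\mathcal Q}Q^N\{\psi(\mY)=1\}+\sup_{\mD\in\mathcal D_p}P_{\mD}^N\{\psi(\mY)=0\}\Big].
\end{equation}
The value $\varepsilon=1$ corresponds to guessing.

\subsection{Information Theory of Dictionary Detection}

Conditioning on the supports gives away too much for our purpose. The signals that use a given atom have a spike in their covariance. At fixed SNR this spike is visible once $N$ is of order $mp/s$, which is well below the true threshold. We therefore keep the supports hidden, draw $\mD$ at random, and bound the second moment of the likelihood ratio on a typical event. This general method is established \cite{Ingster97,Banks18}. Applying it to \eqref{model} raises two difficulties.

First, a dictionary with independent atoms is betrayed by the covariance of $\vy$. We must use a tight frame, whose atoms are dependent, and preserve the exact cancellation of the second-order terms. Second, for $\rho>1$ the plain second moment is dominated by rare pairs of dictionaries with correlated atoms. Restricting to a typical event removes their effect, but it also disturbs the cancellation. We resolve this by bounding the indicator of the event by an exponential weight that acts only on the atypical correlations of the given pair.

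\section{The Sample Complexity of Detection and Size Estimation}\label{sec:main}

Let $C_0$ be a sufficiently large absolute constant and fix $A>1$. Throughout, we assume
\begin{equation}\label{range}
m\le p\le m^A,\qquad 1\le s\le m^{1/C_0},\qquad \rho\ge m^{-A},
\end{equation}
and one of the two conditions
\[
\text{(L)}\quad \rho\le \sqrt m/(sL)^{C_0},\qquad\qquad \text{(H)}\quad \rho\ge\sqrt m\,L^{C_0}.
\]
Define
\begin{equation}\label{Nstar}
N^*=\begin{cases}\dfrac{m}{\theta\rho^2}\min\Big\{\dfrac{m}{s\rho^2},\,\theta^{-1/\rho}\Big\}&\text{under (L)},\\[3mm] \sqrt p/s&\text{under (H)},\end{cases}
\qquad\quad \rho_c=\frac{\log(p/s)}{\log(m/s)}\ge1 .
\end{equation}

\begin{theorem}[Detection]\label{thm:det}
\leavevmode
\begin{itemize}
\item[(i)] If $m$ divides $p$ and $N\le N^*/L^{C_0}$, then $\varepsilon\to1$. More precisely, there is a random $\mD\in\mathcal D_p$, incoherent with probability tending to one, for which the total variation distance between the law of $\mY$ and $Q_\infty^N$ tends to zero.
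\item[(ii)] If $N\ge L^{C_0}N^*$, and either $\rho\ge\rho_c$ or $p\le m^2/(sL)^{C_0}$, then $\varepsilon\to0$.
\end{itemize}
\end{theorem}

Part (ii) covers every dictionary in $\mathcal D_p$, including those with repeated atoms. The formula \eqref{Nstar} describes three regimes, each with its own optimal statistic.
\begin{center}
\begin{tabular}{lll}
SNR & $N^*$, up to logarithms & optimal statistic\\ \hline
$\rho<\rho_c$ & $pm^2/(s^2\rho^4)$ & fourth powers of inner products\\
$\rho\ge\rho_c$ and (L) & $(m/\rho^2)(p/s)^{1+1/\rho}$ & search for an aligned group of signals\\
(H) & $\sqrt p/s$ & search for an aligned pair of signals
\end{tabular}
\end{center}
For example, let $p=2m$ and let $s$ be constant. For $\rho=1/2$, $2$, $m^{1/4}$ and $m$, the sample complexity is about $m^3$, $m^{5/2}$, $m^{3/2}$ and $m^{1/2}$, respectively. For constant $s$ it falls from about $p$ to about $\sqrt p$ while $\rho$ crosses a polylogarithmic window at $\sqrt m$.

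The same number of observations is necessary and sufficient for counting atoms.

\begin{theorem}[Size estimation]\label{thm:size}
\leavevmode
\begin{itemize}
\item[(i)] Assume the conditions of Theorem \ref{thm:det}(i), and let $p'\in(p,m^A]$ be a multiple of $m$. For every test between incoherent dictionaries with $p$ atoms and incoherent dictionaries with $p'$ atoms, the two worst-case error probabilities sum to at least $1-o(1)$.
\item[(ii)] Assume the conditions of Theorem \ref{thm:det}(ii). There is a statistic $T(\mY)$ such that $T-p/p'\to0$ in probability, uniformly over $p\le p'\le m^A$ and incoherent $\mD\in\mathcal D_{p'}$.
\end{itemize}
\end{theorem}

Thus $p/T$ estimates any size $p'\ge p$ of order $p$ with vanishing relative error, and a small value of $T$ shows that the size is much larger than $p$. The proof of the converse also limits what can be learned.

\begin{corollary}\label{cor}
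Assume (L) and the conditions of Theorem \ref{thm:det}(i), and let $\mD$ be a union of $p/m$ independent uniformly random orthonormal bases. For every fixed $t>0$ and every unit vector $\hat\vu(\mY)$, possibly randomized,
\[
\Prob\big\{\max\nolimits_j|\ip{\hat\vu}{\vd_j}|\ge t\big\}\to0 .
\]
In particular, every learning scheme with values in $\mathcal D_p$ has worst-case MSE at least $(2-o(1))p$, even after the best signed permutation of its columns.
\end{corollary}

\section{Proof of the lower bounds}\label{sec:proof}

Case (H) is immediate. Draw the $p$ atoms independently and uniformly. They are incoherent with probability tending to one. The $N$ supports are disjoint except with probability at most $N^2s^2/p\to0$, and given disjoint supports $\mY$ has exactly the law $Q_\infty^N$.

For the following lemmas we assume (L) and $N\le N^*/L^{C_0}$. Then $N$ is polynomial in $m$, and
\begin{equation}\label{budget}
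N\theta^2\rho^4\le \frac{m^2}{pL^{C_0}}\le\frac m{L^{C_0}},\qquad N\theta^{1+1/\rho}\rho^2\le\frac m{L^{C_0}} .
\end{equation}
Let $\mD=(\mathbf U_1,\dots,\mathbf U_{p/m})$ with independent Haar matrices $\mathbf U_b\in SO(m)$, so that $\mD\mD^T=(p/m)\mI$. We condition every coefficient on $|x_j|\le\sqrt\rho L$, also in $Q_\infty$. This changes the joint laws negligibly and ensures
\begin{equation}\label{vnorm}
\|\vv\|^2\le\rho s^2L^2\le\sqrt m/L^2 .
\end{equation}

Densities are taken with respect to $\gamma=\mathcal N(\mathbf 0,\mI)$. The density of $\mathcal N(\vv,\mI)$ is $\phi_{\vv}(\vy)=e^{\ip{\vv}{\vy}-\|\vv\|^2/2}$. Let $Q=\E_{\mD}P_{\mD}\in\mathcal Q$ have density $q$. For a uniform unit vector $\boldsymbol\omega$ and $b=a^2/(2m)$,
\begin{equation}\label{sphere}
\E e^{a\omega_1}=\sum_{k\ge0}\frac{b^k}{k!}\prod_{i=0}^{k-1}\frac1{1+2i/m}\in\big[e^{b-b^2/m},\,e^b\big].
\end{equation}
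For the lower estimate, bound the product by $e^{-k(k-1)/m}$ and apply Jensen's inequality to a Poisson variable $k$. By \eqref{vnorm} and \eqref{sphere}, $q\ge1/2$ on the shell
\[
\mathcal R=\{\vy:|\|\vy\|^2-m|\le\sqrt m L\}.
\]
The complement of $\mathcal R$ has negligible probability under every $P_{\mD}$ and under $Q_\infty$.

\subsection{Overlaps of two dictionaries}

Let $m_0=\lfloor m/L^{3/2}\rfloor$. Call $\mD$ \emph{regular} if it is incoherent and $\|\mD_J\|\le6$ whenever $|J|\le m_0$. Since $m_0\tau^2>36$, a unit vector $\vu$ then has fewer than $m_0$ inner products with atoms that exceed $\tau$ in modulus, and
\begin{equation}\label{rowsum}
\chi(\vu):=\sum_i\ip{\vd_i}{\vu}^2\,1\{|\ip{\vd_i}{\vu}|>\tau\}\le36 .
\end{equation}
Primes denote independent copies. Put $t_{ij}=\ip{\vd_i}{\vd'_j}$, and collect the atypical overlaps in
\[
M_{ij}=t_{ij}1\{|t_{ij}|>\tau\},\qquad \Xi=\|\mM\|_{\rm F}^2=\sum_j\chi(\vd_j').
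\]

\begin{lemma}\label{lem:regular}
Except with negligible probability, $\mD$ is regular and $\Xi=0$. Uniformly over regular $\mD$, we have $\E_{\mD'}e^{m\Xi/800}\to1$.
\end{lemma}

\begin{proof}
Incoherence and $\Xi=0$ follow from \eqref{sphere} and a union bound. For fixed unit vectors $\vu$ and $\va$, independence of the bases and \eqref{sphere} give $\Prob\{\ip{\vu}{\mD_J\va}>3\}\le e^{-9m/2}$. Taking $1/4$-nets for $\vu$ and $\va$, and all $J$ of size $m_0$, requires at most $9^m(9p)^{m_0}\le e^{3m}$ such events. This proves regularity.

Let $\mD$ be regular and $c=1/400$. Suppose that a random unit vector $\vu$ satisfies $\E e^{\ip{\va}{\vu}}\le e^{\|\va\|^2/m}$ for all $\va$. With a standard Gaussian vector $\mathbf g\in\mathbb R^J$, where $|J|\le m_0$,
\[
\E e^{2cm\|\mD_J^T\vu\|^2}=\E e^{2\sqrt{cm}\ip{\mD_J\mathbf g}{\vu}}\le\E e^{144c\|\mathbf g\|^2}\le2^{|J|}.
\]
If $J$ is the set of indices counted in \eqref{rowsum}, then $\chi(\vu)=\|\mD_J^T\vu\|^2\ge|J|\tau^2$. Hence
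\[
\E e^{cm\chi(\vu)}\le\sum_{|J|\le m_0}e^{-c|J|L^2}\,\E e^{2cm\|\mD_J^T\vu\|^2}\le(1+2e^{-cL^2})^p .
\]
Given at most $m/2$ other columns of its basis, an atom $\vd_j'$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. It therefore satisfies the hypothesis on $\vu$. Split each basis into two halves, separate the halves by the Cauchy--Schwarz inequality, and integrate out the columns one at a time.
\end{proof}

\subsection{Weakly correlated supports}

The second moment is built from the kernel
\begin{equation}\label{kernel}
\int_{\mathcal R}\frac{\phi_{\vv}\phi_{\vv'}}q\,d\gamma=e^{\ip{\vv}{\vv'}}\,h(\|\vv+\vv'\|^2),
\end{equation}
where $h(\|\va\|^2)=\E(1_{\mathcal R}/q)(\va+\vw)\in[0,2]$. A noncentral chi-square law is a Poisson mixture, so $h(a)=e^{-a/2}\sum_kh_k(a/2)^k/k!$ with $0\le h_k\le2$. This series extends $h$ to $\mathbb R$, and all its derivatives are bounded by $2e^2$ on $[-2,\infty)$.

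List the atoms of $S$ in random order as numbers $1,\dots,s$, and those of $S'$ as $s+1,\dots,2s$. Let $\vt=(t_{(ab)})_{a<b}$ be their pairwise inner products. Averaging \eqref{kernel} over the $2s$ coefficients gives
\[
\Psi(\vt)=\E\Big[\exp\Big(\sum_{a\le s<b}x_ax_bt_{(ab)}\Big)\,h\Big(\sum_ax_a^2+2\sum_{a<b}x_ax_bt_{(ab)}\Big)\Big].
\]
Let $\mathcal A$ be the event $\rho L^2\|\vt\|_1\le1$.

\begin{lemma}\label{lem:weak}
There is a function $F(\mD,\mD')$ such that, for regular $\mD$ and $\mD'$,
\begin{equation}\label{weak}
\big|\E_{S,S'}[\Psi(\vt)1_{\mathcal A}]-1-F\big|\lesssim\theta^2\rho^4\,\Xi ,
\end{equation}
and $\E\big[e^{4N|F|}1\{\mD,\mD'\text{ regular}\}\big]\le1+o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: cancellation.}
On $\mathcal A$, the partial derivatives of $\Psi$ of order $r\le5$ are bounded by $C(\rho L^2)^r$. Write $\Psi=\Psi_4+R$, where $\Psi_4$ is the Taylor polynomial of degree four at zero. On $\mathcal A$,
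\begin{equation}\label{remainder}
|\partial^rR(\vt)|\lesssim\rho^5\|\vt\|_1^{5-r},\qquad r=0,1,2 .
\end{equation}
The coefficients have symmetric laws. Each monomial of $\Psi_4$ therefore corresponds to a multigraph with at most four edges and even degrees.

Averaging a monomial over $S,S'$ means summing over indices that are distinct within each dictionary. By inclusion--exclusion, this is a combination of unrestricted sums for multigraphs in which some vertices have been identified. In an unrestricted sum a loop equals one, and a vertex of degree two is removed by
\[
\sum_i\ip{\va}{\vd_i}\ip{\vd_i}{\va'}=(p/m)\ip{\va}{\va'}.
\]
These two rules reduce every such multigraph to a constant, except the one with four parallel edges. There are $O(s^r)$ monomials on $r\ge2$ vertices, and each average carries a normalization $O(p^{-r})$. Consequently,
\begin{equation}\label{cancel}
\E_{S,S'}\Psi_4(\vt)=\alpha(\mD)+\alpha(\mD')+\beta\sum_{i,j}t_{ij}^4,\qquad|\beta|\lesssim\theta^2\rho^4,
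\end{equation}
for a polynomial $\alpha$.

Choose a smooth odd function $\varsigma$ with $\varsigma(t)=t$ for $|t|\le\tau$, and with $|\varsigma|\le2\tau$, $|\varsigma'|\le1$ and $|\varsigma''|\le C/\tau$. Applying it entrywise, define
\[
F=\alpha(\mD)+\alpha(\mD')-1+\beta\sum_{i,j}\varsigma(t_{ij})^4+\E_{S,S'}R(\varsigma(\vt)).
\]
By (L), the point $\varsigma(\vt)$ always lies in $\mathcal A$. The function $F$ is symmetric and polynomially bounded in $m$.

\emph{Step 2: proof of \eqref{weak}.}
Let $\xi=\sum_{e\in S\times S'}|M_e|$. Given $e\in S\times S'$, the power mean inequality, \eqref{rowsum} and $\Xi\le36p$ show that
\[
\E[(\xi-|M_e|)^3\mid e\in S\times S']\le s^4(72\theta+\theta^2\Xi)\le108s^6/p\le\tau .
\]
Nonzero entries of $\mM$ have modulus in $(\tau,1]$, so
\begin{equation}\label{xi}
\E_{S,S'}\xi^4\le4\theta^2\sum_e|M_e|(|M_e|^3+\tau)\le8\theta^2\Xi .
\end{equation}
By \eqref{cancel}, the difference in \eqref{weak} equals
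\[
\beta\sum_{i,j}\big(t_{ij}^4-\varsigma(t_{ij})^4\big)+\E_{S,S'}\big[R(\vt)1_{\mathcal A}-\Psi_4(\vt)1_{\mathcal A^c}-R(\varsigma(\vt))\big].
\]
The first term has modulus at most $|\beta|\Xi$. The bracket vanishes when $\xi=0$. Otherwise $\xi>\tau$ and $\|\vt\|_1\le\xi+2s^2\tau$. Since $\rho s^{10}\tau\le1$, and $\rho\xi\le1$ on $\mathcal A$, both remainder terms are $\lesssim\rho^4\xi^4$ by \eqref{remainder}. On $\mathcal A^c$ we have $\rho L^2\xi\ge1/2$ and $\|\vt\|_1\le2\xi$, so $|\Psi_4|\lesssim\rho^4\xi^4$. Now \eqref{xi} gives \eqref{weak}, and also
\begin{equation}\label{Ac}
\Prob_{S,S'}(\mathcal A^c)\lesssim\theta^2\rho^4\Xi .
\end{equation}

\emph{Step 3: centering.}
Let $\Gamma=\E_{S,S'}\Psi(\vt)$. The definition of $q$ gives $\E_{\mD'}\Gamma=P_{\mD}(\mathcal R)$. By \eqref{vnorm} and \eqref{sphere}, $\E_{\mD'}\Gamma^2\le4\E e^{2\ip{\vv}{\vv'}}\le C$. For regular $\mD$, we have $\Gamma=1+F$ except on a set of $\mD'$ with negligible probability. By Cauchy--Schwarz, $\E_{\mD'}F$ is negligible for regular $\mD$, and hence $\E F$ is negligible too. It thus suffices to prove $\E e^{4N|F^\circ|}\to1$ for
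\[
F^\circ=F-\E_{\mD}F-\E_{\mD'}F+\E F .
\]

\emph{Step 4: concentration.}
Products of Haar measures on $SO(m)$ satisfy a logarithmic Sobolev inequality with constant $C/m$ \cite[Ch.~5]{Meckes19}. By \cite{AS94}, for Lipschitz $G$ and $k\ge2$,
\begin{equation}\label{poincare}
\|G-\E G\|_{L^k}\le C\sqrt{k/m}\;\big\|\|\nabla G\|\big\|_{L^k}.
\end{equation}
We apply this twice, in the manner of \cite{AW15}. Let $H$ bound the Frobenius norm of the Euclidean mixed Hessian $\nabla_{\mD}\nabla_{\mD'}F$ on the support of the prior. Fix $\mD$ and regard $\nabla_{\mD}F^\circ=\nabla_{\mD}F-\E_{\mD'}\nabla_{\mD}F$ as a function of $\mD'$. Applying \eqref{poincare} with $k=2$ to each coordinate bounds its mean squared norm by $CH^2/m$. Its norm has gradient at most $H$, and therefore has $L^k$ norm at most $CH\sqrt{k/m}$. Applying \eqref{poincare} in $\mD$ now gives $\|F^\circ\|_{L^k}\le CkH/m$.

Consider the $m\times m$ block of the mixed Hessian that belongs to $(\vd_i,\vd_j')$. The terms $\alpha$ do not contribute. The remainder contributes only when $i\in S$ and $j\in S'$, which has probability $\theta^2$. In the chain rule, second derivatives multiply outer products of unit vectors, and one first derivative multiplies $\mI$. The block thus has Frobenius norm at most
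\[
C|\beta|(\tau^2+\sqrt m\,\tau^3)+\theta^2\big(4s^2\max|\partial^2(R\circ\varsigma)|+\sqrt m\max|\partial(R\circ\varsigma)|\big)\lesssim\frac{\theta^2\rho^4}m\Big(1+\frac{s^{10}\rho}{\sqrt m}\Big).
\]
There are $p^2$ blocks, so $H\lesssim p\theta^2\rho^4/m$. By \eqref{budget}, $\|NF^\circ\|_{L^k}\le o(1)k$ uniformly in $k$. Summing the exponential series completes the proof.
\end{proof}

\subsection{Strongly correlated supports}

As in the analysis of sparse mixtures \cite{Ingster97,CJJ11}, we separate large projections from the others. Set
\[
z=L\ \ (\rho\le1),\qquad z=\sqrt{2(1+1/\rho)\log(1/\theta)}\ \ (1<\rho\le L),\qquad z=0\ \ (\rho>L).
\]
An atom $i\in S$ is \emph{loud} if $|\ip{\vd_i}{\vy}|>z$. Let $\vx^\circ$ retain only the loud coefficients of $\vx$, and let $\mX^\circ$ be the corresponding matrix. Put $\lambda=L^4+\rho$.

\begin{lemma}\label{lem:typical}
There is a number $n_0$ with $\lambda n_0=o(m)$ such that the event
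\[
\mathcal T=\{\mD\text{ is regular},\ \ \vy_k\in\mathcal R\text{ for all }k,\ \ \|\mX^\circ\|^2\le n_0\}
\]
has probability tending to one.
\end{lemma}

\begin{proof}
Fix a regular $\mD$ and let $\boldsymbol\Sigma=\E\vx^\circ\vx^{\circ T}$. For $\rho\le1$ this matrix is negligible. We claim that $\|\boldsymbol\Sigma\|\lesssim\rho\theta^{1+1/\rho}$ for $\rho>1$. If $\rho>L$, this holds because $\boldsymbol\Sigma\preceq\rho\theta\mI$ and $\theta^{1/\rho}\ge e^{-A}$.

Let $1<\rho\le L$. Given $\vx$, the pair $(\ip{\vd_i}{\vy}-x_i,\ip{\vd_j}{\vy}-x_j)$ is Gaussian with unit variances. Its correlation and its means have moduli at most $\tau$ and $s\sqrt\rho L\tau$, respectively. On $[-L,L]^2$ its density is therefore $1+O(m^{-1/3})$ times the standard one, and the mass outside is negligible. Under the standard density, $x_i^\circ$ and $x_j^\circ$ are independent and centered given $S$. Each is nonzero with probability at most $Ce^{-z^2/(2+2\rho)}=C\theta^{1/\rho}$. Hence $\Sigma_{ii}\lesssim\rho\theta^{1+1/\rho}$ and $|\Sigma_{ij}|\lesssim m^{-1/3}\rho\theta^{2+1/\rho}$ for $i\ne j$. Summing a row proves the claim.

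We use the matrix Chernoff bound \cite{Tropp12}. Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $K$, whose mean has norm $\mu$. With probability at least $1-pe^{-u}$, the sum has norm at most
\begin{equation}\label{chernoff}
\mu+C\big(\sqrt{\mu Ku}+Ku\big).
\end{equation}
Take $K=s\rho L^2$ and $u=L^2$. We may choose $n_0\lesssim\rho(N\theta^{1+1/\rho}+s)$, and $\lambda n_0=o(m)$ follows from \eqref{budget} and (L).
\end{proof}

For given supports, define the weighted kernel
\[
\kappa(S,S')=\E_{\vx,\vx'}\Big[\int_{\mathcal R}\frac{\phi_{\vv}\phi_{\vv'}}q\;e^{-\lambda\|\mM^T\vx^\circ\|^2-\lambda\|\mM\vx'^\circ\|^2}\,d\gamma\ \Big|\ S,S'\Big].
\]
Loudness is evaluated at the integration variable $\vy$ for both dictionaries. Clearly $\kappa\le\Psi(\vt)$.

\begin{lemma}\label{lem:strong}
Uniformly over regular $\mD$ and $\mD'$, we have $\E_{S,S'}[\kappa1_{\mathcal A^c}]\le e^{o(m/N)\Xi}-1$.
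\end{lemma}

\begin{proof}
First let $\rho>L$. Then $\vx^\circ=\vx$ almost everywhere, and $\ip{\vv}{\vv'}\le\vx^T\mM\vx'+1$. Averaging over the coefficients of $\vx'$ bounds $e^{\vx^T\mM\vx'}$ by $e^{\rho\|\mM^T\vx\|^2/2}$. Thus $\kappa\le2e$, and the claim follows from \eqref{Ac} and \eqref{budget}.

Now let $\rho\le L$, and put
\[
t_0=\frac1{\rho(sL)^6}\ge\tau,\qquad t_1=\frac1{2\rho L^2},\qquad\nu=\frac{\max\{\rho-1,0\}}{4(\rho+1)} .
\]
Let $\mathcal G$ be the bipartite graph on the $2p$ atoms whose edges are the pairs with $|t_{ij}|>t_0$. Call an edge \emph{weak} if $|t_{ij}|\le t_1$. On $\mathcal A^c$, the subgraph induced by the atoms of $S$ and $S'$ has an edge, and its edge set is not a single weak edge. Otherwise we would have $\|\vt\|_1\le t_1+2s^2t_0\le2t_1$. In particular, we may assume $t_0<1$, which implies $\eta:=s\sqrt\rho Lt_0\le L^{-2}$.

Let $r$ be the number of components of the induced subgraph that consist of one weak edge. Let $B$ be the union of the other components with at least two vertices.

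\emph{Step 1: a bound for fixed supports.} We show that
\begin{equation}\label{fixed}
\kappa(S,S')\le Ce^rW^{|B|},\qquad W=CLe^{\nu z^2}.
\end{equation}
Split the integral according to the set $B_1\subseteq B$ of loud vertices in $B$. There are $2^{|B|}$ choices, so it suffices to treat one. Put $B_0=B\setminus B_1$.

For a vertex $i\in B$ of the first dictionary, let $\delta_i=\sum_jt_{ij}x_j'$, where the sum runs over the vertices $j\in B_1$ of the second dictionary. Define $\delta_j$ symmetrically. The vector $\boldsymbol\delta\in\mathbb R^B$ depends only on the coefficients in $B_1$. No edge of the induced subgraph leaves $B$. Hence each $\delta_i$ is within $\eta$ of the corresponding entry of $\mM\vx'^\circ$ or $\mM^T\vx^\circ$. As $\lambda\eta^2\le2$, the weight in $\kappa$ is at most
\begin{equation}\label{weight}
\exp\big(2|B|-L^4\|\boldsymbol\delta\|^2/2\big).
\end{equation}

Let $\va$ and $\va'$ be the parts of $\vv$ and $\vv'$ contributed by $B_0$. Substituting $\vy=\vw+(\vv-\va)+(\vv'-\va')$ gives
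\[
\phi_{\vv}(\vy)\phi_{\vv'}(\vy)\,d\gamma(\vy)=e^{\ip{\vv}{\vv'}-\ip{\va}{\va'}}\,\phi_{\va}(\vw)\phi_{\va'}(\vw)\,d\gamma(\vw).
\]
In the exponent, the non-edges with an end outside $B$ contribute at most $1$ in total. Each of the $r$ isolated weak edges contributes at most $1$. The pairs inside $B$ contribute at most $\sqrt\rho L\|\boldsymbol\delta\|_1$. Thus
\begin{equation}\label{exponent}
\ip{\vv}{\vv'}-\ip{\va}{\va'}\le1+r+|B|+L^3\|\boldsymbol\delta\|^2 .
\end{equation}

For $i\in B_0$, let $w_i$ be the inner product of $\vw$ with that atom. Since the atom is not loud, $|w_i|\le z_i:=z+|\delta_i|+2\eta$. We keep these constraints, discard all others, and use $1_{\mathcal R}/q\le2$. Only $\phi_{\va}\phi_{\va'}$ still depends on the coefficients in $B_0$. By incoherence, $\|\va\|^2\ge\sum_ix_i^2-1$, so a Gaussian integral gives
\[
\E\phi_{\va}(\vw)\le C\prod_i\exp\Big(\frac{\rho w_i^2}{2(1+\rho)}\Big)\le C\prod_ie^{w_i^2/4+\nu z_i^2}.
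\]
Here $i$ runs over the vertices of $B_0$ in the first dictionary. The same bound holds for $\va'$.

Apply Cauchy--Schwarz to separate the two dictionaries. Within one dictionary, the covariance of the $w_i$ is within $s\tau$ of $\mI$ in norm, and $s\tau\sum_iz_i^2=o(1)$. On the box $|w_i|\le z_i$, their density is therefore at most twice the standard one. The integral of $\prod_ie^{w_i^2/2}$ over this box is then at most $2\prod_iz_i$. It follows that the constrained integral of $\E\phi_{\va}\,\E\phi_{\va'}$ is at most
\[
C\prod_{i\in B_0}\sqrt{z_i}\,e^{\nu z_i^2}\le C\big(CLe^{\nu z^2}\big)^{|B_0|}e^{CL^2\|\boldsymbol\delta\|^2},
\]
where we used $z\le L$. The weight \eqref{weight} absorbs the terms in $\|\boldsymbol\delta\|^2$ here and in \eqref{exponent}. This proves \eqref{fixed}.

\emph{Step 2: averaging over the supports.}
Put $\zeta=\theta W$. Then $\zeta^2\lesssim\theta^2$ for $\rho\le1$, and $\zeta^2\lesssim\theta^{1+1/\rho}$ for $1<\rho\le L$. In both cases $\zeta\le m^{-1/3}$.

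A given set of $n$ vertices is contained in the two supports with probability at most $\theta^n$. Give each weak edge of $\mathcal G$ the weight $e\theta^2$, and let $b_1$ be the sum of these weights. Give every other connected vertex set of size $n\ge2$ the weight $\zeta^n$, and let $b_2$ be their sum. We sum \eqref{fixed} over the possible families of components, excluding the empty family and a single weak edge. This yields
\begin{equation}\label{polymer}
\E_{S,S'}[\kappa1_{\mathcal A^c}]\le C\big(e^{b_1+b_2}-1-b_1\big).
\end{equation}

The graph $\mathcal G$ has at most $\Xi/t_0^2$ edges, and its degrees are at most $\Delta=36/t_0^2$ by \eqref{rowsum}. Using $\Xi\le36p$ and \eqref{range}, we obtain $b_1\le1$ and
\[
b_1^2\le C\theta^2\rho^4\Xi\cdot s^2(sL)^{24}/p\le\theta^2\rho^4\Xi .
\]
A vertex lies in at most $(e\Delta)^{n-1}$ connected sets of size $n$, and $\Delta\zeta=o(1)$. Therefore
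\[
b_2\le\frac{\zeta^2\Xi}{t_1^4}+\frac{2\Xi}{t_0^2}\sum_{n\ge3}(e\Delta)^{n-1}\zeta^n\le\frac{\zeta^2\Xi}{t_1^4}+\frac{C\zeta^3\Xi}{t_0^6}\lesssim\zeta^2\rho^4\Xi .
\]
The right side of \eqref{polymer} is at most $C(e^{b_2}-1)+Cb_1^2\le e^{C(b_2+b_1^2)}-1$. By \eqref{budget}, the last exponent is $o(m/N)\Xi$.
\end{proof}

\subsection{Completion of the proof}

\begin{lemma}\label{lem:fresh}
The total variation distance between $Q^N$ and $Q_\infty^N$ tends to zero.
\end{lemma}

\begin{proof}
Let $f_a$ be the density of $\sqrt a\,\boldsymbol\omega+\vw$. Then $\int f_af_{a'}\,d\gamma=\E e^{\sqrt{aa'}\omega_1}$. Differentiating the series \eqref{sphere} twice in each variable shows that $\|\partial_a^2f_a\|_{L^2(\gamma)}\le C/m$ for $0\le a\le\sqrt m$.

Given $S$, the density of $\vy$ under the prior is $\E f_{\|\vv\|^2}$. The difference $\|\vv\|^2-\|\vx\|^2$ is centered given $\|\vx\|$, and its second moment is at most $2s^2\rho^2/m$. By Taylor's formula, the conditional density is within $Cs^2\rho^2/m^2$ of $\E f_{\|\vx\|^2}$ in $L^2(\gamma)$. The same is true of the density $q_\infty$ of $Q_\infty$.

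The conditional density equals $q_\infty$ unless two indices of $S$ lie in the same basis, which has probability at most $s^2m/p$. Hence $\|q-q_\infty\|_{L^2(\gamma)}\le Cs^4\rho^2/(mp)$. Since $q\ge1/2$ on $\mathcal R$, the squared Hellinger distance is at most twice the square of this bound, plus a negligible term. By \eqref{budget}, multiplying by $N$ gives $O(s^6/p)\to0$.
\end{proof}

\emph{Proof of Theorem \ref{thm:det}(i):}
Define the restricted likelihood ratio
\[
\Lambda_{\mD}(\mY)=\E_{\mX}\Big[1_{\mathcal T}\prod_k\frac{\phi_{\mD\vx_k}(\vy_k)}{q(\vy_k)}\Big],\qquad \Lambda=\E_{\mD}\Lambda_{\mD}.
\]
On $\mathcal T$ we have $\sum_k\|\mM^T\vx_k^\circ\|^2\le n_0\Xi$ for every $\mD'$, and symmetrically for the second copy. Thus
\[
1_{\mathcal T}1_{\mathcal T'}\le e^{2\lambda n_0\Xi}\prod_k1_{\mathcal R}(\vy_k)\,e^{-\lambda\|\mM^T\vx_k^\circ\|^2-\lambda\|\mM\vx_k'^\circ\|^2}.
\]
The right side factorizes over the signals. For regular $\mD$ and $\mD'$, Lemmas \ref{lem:weak}--\ref{lem:strong} and \eqref{budget} give
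\[
\Omega(\mD,\mD'):=\int\Lambda_{\mD}\Lambda_{\mD'}\,dQ^N\le e^{2\lambda n_0\Xi}\big(\E_{S,S'}\kappa\big)^N\le e^{N|F|+o(m)\Xi}.
\]
For all other pairs $\Omega=0$. By Cauchy--Schwarz and Lemmas \ref{lem:regular} and \ref{lem:weak},
\begin{equation}\label{second}
\E\,\Omega^2\le1+o(1).
\end{equation}
Hence $\int\Lambda^2dQ^N=\E\Omega\le1+o(1)$, while $\int\Lambda\,dQ^N=\Prob(\mathcal T)\to1$. So $\Lambda\to1$ in $L^2(Q^N)$. The unrestricted likelihood ratio $\bar\Lambda$ differs from $\Lambda$ by $\Prob(\mathcal T^c)$ in $L^1(Q^N)$. The law of $\mY$ is therefore within $o(1)$ of $Q^N$ in total variation, and Lemma \ref{lem:fresh} finishes the proof. \qed

\medskip
\emph{Proof of Theorem \ref{thm:size}(i):}
Since $N^*$ increases with $p$, Theorem \ref{thm:det}(i) applies to both sizes. Both laws of $\mY$ are within $o(1)$ of the same law $Q_\infty^N$. \qed

\medskip
\emph{Proof of Corollary \ref{cor}:}
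Draw $\mD$ and $\mD'$ independently from the posterior given $\mY$. With respect to the two priors and $Q^N$, the triple has density $\bar\Lambda_{\mD}\bar\Lambda_{\mD'}/\bar\Lambda$, where bars denote unrestricted ratios. Replacing the numerator by $\Lambda_{\mD}\Lambda_{\mD'}$ and discarding $\{\bar\Lambda<1/2\}$ removes mass $o(1)$. Thus $\Xi>0$ has probability at most $o(1)+2\E[\Omega\,1\{\Xi>0\}]$. This tends to zero by \eqref{second} and Lemma \ref{lem:regular}.

Suppose that $\hat\vu$ succeeds with probability $\delta$, and draw $r=\lceil2/t^2\rceil$ posterior samples. By Jensen's inequality, with probability at least $\delta^r$ each of them contains an atom whose inner product with $\hat\vu$ has modulus at least $t$. The Gram matrix of these $r$ atoms then has norm at least $2>1+r\tau$. So $\Xi>0$ for some pair of samples, and $\delta\to0$. For the MSE, let $\hat\vu$ be a randomly chosen column of the estimate. \qed

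\section{Schemes Attaining the Bounds}\label{sec:schemes}

We now prove part (ii) of both theorems, with untruncated coefficients. Discard observations so that $N=\lceil L^{C_0}N^*\rceil$. Under (L), \eqref{Nstar} gives
\[
N\ge L^{C_0}\frac{pm^2}{s^2\rho^4}\quad(\rho<\rho_c),\qquad N\ge L^{C_0-3}\frac{m}{\rho^2\theta^{1+1/\rho}}\quad(\rho\ge\rho_c).
\]
In each range of $\rho$ under (L), we construct a statistic $T$ that satisfies the following with probability tending to one:
\begin{itemize}
\item[(a)] $T\le o(1)$ under every $Q\in\mathcal Q$;
\item[(b)] $T\ge1/4$ under every $\mD\in\mathcal D_p$;
\item[(c)] $T=p/p'+o(1)$ under every incoherent $\mD\in\mathcal D_{p'}$ with $p\le p'\le m^A$.
\end{itemize}
We write $\theta'=s/p'$, with $p'=p$ in (b).

\subsection{Low SNR: $\rho<\rho_c$}

We use a Sobolev statistic \cite{Gine75} of degree four. The polynomial
\[
Z(\vy,\vy')=\ip{\vy}{\vy'}^4-\frac{6\ip{\vy}{\vy'}^2\|\vy\|^2\|\vy'\|^2}{m+4}+\frac{3\|\vy\|^4\|\vy'\|^4}{(m+2)(m+4)}
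\]
equals $\ip{\Phi(\vy)}{\Phi(\vy')}$, where $\Phi(\vy)$ is the traceless part of $\vy^{\otimes4}$. It is harmonic in each argument. Let $U$ be the average of $Z(\vy_k,\vy_l)$ over $k<l$. Set $T=pU/(9s^2\rho^4)$ if all $\|\vy_k\|\le2\sqrt m$, and $T=0$ otherwise.

Under the null hypothesis, condition on norms satisfying this bound. The summands are centered and uncorrelated, so $U$ has variance $O(m^4/N^2)$. This gives (a).

Under $P_{\mD}$ the norm bound holds with probability tending to one, and $\E Z(\vy,\vy')^2\le Cm^4$. By harmonicity,
\[
\mu:=\E U=\|\E\Phi(\vy)\|^2=\E Z(\vv,\vv').
\]
The operator $\E[\Phi\otimes\Phi]$ has Frobenius norm $(\E Z^2)^{1/2}\le Cm^2$, so $\E\ip{\Phi}{\E\Phi}^2\le C\mu m^2$. The variance formula for U-statistics gives
\begin{equation}\label{varU}
{\rm Var}\,U\le C(\mu m^2/N+m^4/N^2).
\end{equation}

To bound $\mu$ we argue as for the Welch bound \cite{Welch74}. Two supports intersect with probability $(1+o(1))s^2/p$. If they do, Jensen's inequality, conditionally on the two coefficients of a common atom, gives $\E\ip{\vv}{\vv'}^4\ge9\rho^4$. Since $\E\|\vv\|^4\le3s^2\rho^2$ and $p\le m^2/(sL)^{C_0}$,
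\[
\mu\ge\tfrac12\E\ip{\vv}{\vv'}^4-\frac{18}{m^2}\big(\E\|\vv\|^4\big)^2\ge\frac{3s^2\rho^4}p .
\]
Together with \eqref{varU}, this proves (b).

For incoherent $\mD$, the conditional mean of $Z(\vv,\vv')$ is $O((\rho s\tau)^4)$ for disjoint supports, and $(9+o(1))\rho^4$ for exactly one common atom. Larger intersections have probability at most $s^4/p^2$ and conditional mean $O(s^4\rho^4)$. Thus $\mu=9s^2\rho^4(1/p'+o(1/p))$, and (c) follows.

\subsection{Moderate SNR: $\rho_c\le\rho\le L^2$}

Let $\bar\Phi$ be the standard Gaussian tail function, and now put
\[
z^2=2(1+1/\rho)\log(L/\theta)+4(1+\rho),\qquad\varphi(a)=\bar\Phi\big(z/\sqrt{1+\rho a}\big),\qquad\pi=\theta\varphi(1).
\]
Then $\pi\ge c\sqrt L\,(\theta/L)^{1+1/\rho}$, so $e^{-z^2/2}=o(\pi)$ and $mL=o(N\pi)$. Define
\[
T=\frac1{N\pi}\max_{\|\vu\|=1}\#\big\{k:\ip{\vu}{\vy_k}\ge z\|\vy_k\|/\sqrt m\big\}.
\]
Let $P(\vu)$ be the probability of the event being counted. Spherical caps have VC dimension at most $m+1$. By the relative deviation inequalities \cite[Sec.~5]{BBL05}, with probability tending to one all empirical frequencies are within $C(\sqrt{P(\vu)mL/N}+mL/N)$ of $P(\vu)$. Hence
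\[
T=(1+o(1))\sup_{\vu}P(\vu)/\pi+o(1).
\]

Under the null hypothesis, \eqref{sphere} gives $P(\vu)\le e^{-z^2/2}$, which proves (a). Under $P_{\mD}$, we have $\|\vy\|/\sqrt m=1+O(m^{-1/3})$ except with negligible probability. With $a_j=\ip{\vu}{\vd_j}^2$, it follows that
\[
P(\vu)=(1+o(1))\,\E_S\,\varphi\Big(\sum_{j\in S}a_j\Big)+o(\pi).
\]
The choice $\vu=\vd_1$ gives $P(\vu)\ge\theta'\varphi(1)-o(\pi)$. This proves (b) and the lower half of (c).

For the upper half, let $\mD$ be incoherent and $J=\{j:a_j>m^{-1/4}\}$. Gershgorin's theorem gives $\sum_{j\in J'}a_j\le1+|J'|\tau$ for every $J'$. Hence $|J|\le2m^{1/4}$ and $\sum_{j\in J}a_j\le1+m^{-1/5}$. Changing the argument of $\varphi$ by $m^{-1/5}+sm^{-1/4}$ changes its value by a factor $1+o(1)$, so the atoms outside $J$ may be ignored. The event $|S\cap J|\ge2$ has probability at most $|J|^2\theta^2=o(\theta)$ and contributes $o(\pi)$. Finally, $\varphi$ is convex wherever $z^2\ge3(1+\rho a)$. Therefore
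\[
P(\vu)\le(1+o(1))\Big(\varphi(0)+\theta'\sum_{j\in J}\big(\varphi(a_j)-\varphi(0)\big)\Big)+o(\pi)\le\theta'\varphi(1)+o(\pi).
\]

\subsection{High SNR: $\rho>L^2$ under (L)}

Let $n=\lceil2N\theta\rceil$, so that $n\ge L^{C_0-3}m/\rho^2\ge(sL)^{C_0}$. Let ${\rm off}(\cdot)$ set the diagonal of a matrix to zero. Define
\[
T=\frac1{\rho N\theta}\max_{|K|=n}\lambda_{\max}\big({\rm off}(\mY_K^T\mY_K)\big),
\]
where $K$ ranges over sets of $n$ signals. As before, set $T=0$ if some $\|\vy_k\|>2\sqrt m$.

With probability at least $1-2e^{-u}$, the Gram matrix of $n$ independent uniform unit vectors is within $C(\sqrt{(n+u)/m}+(n+u)/m)$ of $\mI$ in norm \cite[Thms.~5.39, 5.58]{Vershynin12}. Take $u=2n\log N$ and a union bound over $K$. Under the null hypothesis, the maximum in $T$ is then $O(\sqrt{mnL}+nL)=o(\rho n)$ whenever the norm bound holds. This proves (a).

Under $P_{\mD}$ the norm bound holds with probability tending to one, and the preceding estimate applies to ${\rm off}(\mW_K^T\mW_K)$. Conditioning on $\mV$ and projecting $\mW_K$ onto the span of $\mV_K$ gives $\|\mV_K^T\mW_K\|\le C\|\mV_K\|\sqrt{nL}$ for all $K$. Moreover, $\|\vv_k\|^2\le\rho s^2L^2=o(\rho n)$. Consequently,
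\[
T=(1+o(1))\max_K\|\mV_K\|^2/(\rho N\theta)+o(1).
\]
Let $\vr^T$ be the first row of $\mX$. With probability tending to one, it has at most $n$ nonzero entries and $\|\vr\|^2=\rho N(\theta'+o(\theta))$. The difference $\vd_1^T\mV\vr-\|\vr\|^2$ is centered with variance at most $N\theta s\rho^2$. For a set $K$ containing the support of $\vr$, we get
\[
\|\mV_K\|^2\ge2\vd_1^T\mV\vr-\|\vr\|^2\ge\rho N(\theta'-o(\theta)).
\]
This proves (b) and the lower half of (c).

If $\mD$ is incoherent, the entries of $\mX_K^T(\mD^T\mD-\mI)\mX_K$ have modulus at most $\rho s^2L^2\tau=o(\rho)$. Apply \eqref{chernoff} after the negligible conditioning on $|x_j|\le\sqrt\rho L$. This gives $\|\mV_K\|^2\le\|\mX\|^2+o(\rho n)\le\rho N(\theta'+o(\theta))$, which completes (c).

\subsection{Very high SNR: case (H)}

A shared atom is now visible in a single inner product, as in \cite{AGM14}. The events $\{S_k\cap S_l\ne\emptyset\}$ are pairwise independent, each with probability $(1+o(1))s^2/p'$.

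For detection, reject the null hypothesis if $|\ip{\vy_k}{\vy_l}|>\tau\|\vy_k\|\|\vy_l\|$ for some $k<l$. By \eqref{sphere}, the false alarm probability is negligible. Under any $\mD\in\mathcal D_p$, divide the signals into groups of size $\lceil\sqrt p/s\rceil$. The number of groups tends to infinity. By the second moment method, each group contains two intersecting supports with probability at least $c$.

Given such supports, $\ip{\vy_k}{\vy_l}$ is a Gaussian bilinear form with variance at least $\rho^2$. By the Paley--Zygmund inequality, its modulus exceeds $\rho/2$ with probability at least $c$. All squared norms are at most $4m+2\rho s^2L^2$ with probability tending to one, and $\tau$ times this bound is less than $\rho/2$. The test therefore rejects with probability tending to one.

For size estimation, let $T$ be $p/s^2$ times the fraction of pairs with $|\ip{\vy_k}{\vy_l}|\ge\rho/L$. For incoherent $\mD$, with probability tending to one all pairs satisfy
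\[
|\ip{\vy_k}{\vy_l}-\ip{\vx_k}{\vx_l}|\le C(\rho s^2L^2\tau+s\sqrt\rho L^2+\sqrt mL)=o(\rho/L).
\]
No pair with disjoint supports is then counted. A pair with intersecting supports has $|\ip{\vx_k}{\vx_l}|\ge2\rho/L$ with probability $1-o(1)$. Chebyshev's inequality for the number of intersecting pairs, and Markov's inequality for the number missed, give $T=p/p'+o(1)$. This completes the proofs of Theorems \ref{thm:det} and \ref{thm:size}. \qed

\section{Conclusion}

We determined, up to logarithmic factors, how many observations it takes to establish that signals share a dictionary and to count its atoms. Both tasks have the threshold \eqref{Nstar}, and below it the data can be indistinguishable from data without any common dictionary.

Our results do not cover the window between (L) and (H), or sparsity beyond a small power of $m$. For $\rho<\rho_c$ and $p>m^2/(sL)^{C_0}$ we prove only the lower bound. That range includes sizes for which the atoms can form a spherical design, which makes the fourth-order statistic uninformative. Finally, the optimal schemes for $\rho\ge\rho_c$ under (L) use exhaustive search, and we do not know whether they can be matched in polynomial time.

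\end{document}
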